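\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\eps{\varepsilon}
\def\X{\mathcal X}
\def\G{\mathcal G}
\def\V{\mathcal V}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\W{\mathsf W}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Number of Messages in Tamper-Free Semi-Universal Communication over Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asoodeh, Huang and Chattopadhyay proposed to communicate over a deletion channel by assigning a probabilistic finite-state automaton to each message, while detecting an adversary who raises the deletion probability. Their scheme uses two-state machines and has rate zero. We determine what the method can achieve with any number of states. With $n$ channel uses, $K$ symbols and $k\ge2$ states, the logarithm of the largest number of messages is asymptotic to $\min\{nC,\frac{K-1}{2}k\log(nk)\}$, uniformly in $k$, where $C$ is the capacity of the deletion channel. Tamper-free semi-universal communication is therefore possible at capacity, and $(1+o(1))\,nC/((K-1)\log n)$ states are necessary and sufficient for it.
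\end{abstract}

\section{Introduction}
A deletion channel drops each transmitted symbol independently with probability $\delta$ and delivers the survivors without saying where the gaps were. Dobrushin \cite{Dob} proved a coding theorem for it, but no formula for its capacity $C(\delta)$ is known. See \cite{Mit} for a survey and \cite{Pap} for recent numerical bounds.

Asoodeh, Huang and Chattopadhyay \cite{AHC} considered this channel in the presence of an adversary, Eve, who may raise the deletion probability. In their \emph{semi-universal} scheme each message is a probabilistic finite-state automaton (PFSA). Alice runs the machine for $n$ steps and sends what it produces. Bob knows only the list of machines, and he must either name the message or report tampering. The coding results of \cite{AHC} concern a class M2 of two-state binary machines. For this class the normalized log-likelihood converges \cite[Theorem 7]{AHC}, which justifies decoding by maximum likelihood, and deletion increases the entropy rate \cite[Theorem 5]{AHC}, which underlies the tamper test. The message set stays fixed as $n$ grows. The authors observe that M2 is too small, and they ask for an error analysis and for machines beyond M2.

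We replace this fixed-size guarantee by an optimal one. Let $M^*(n,k)$ be the largest number of messages that machines with at most $k$ states over $K$ symbols can carry, with reliable decoding and tamper detection. We prove that
\begin{equation}\label{eq:main}
\log M^*(n,k)=(1+o(1))\min\Big\{nC(\delta),\ \frac{K-1}{2}\,k\log(nk)\Big\}
\end{equation}
uniformly in $k\geq2$. The optimum is attained by the likelihood decoder of \cite{AHC}, applied to new families of machines and preceded by a new tamper test.

Several earlier results are close to parts of \eqref{eq:main}. Likelihood convergence for fixed hidden Markov models is classical \cite{Ler}, but it does not control a growing family of machines. For fixed $k$ and no deletions, the term $\frac{K-1}{2}k\log n$ is Rissanen's redundancy \cite{Ris}, which also counts distinguishable sources \cite{MF}. Messages are encoded as one-state sources in the work on noisy permutation channels \cite{Mak,TP}. The quantity $(K-1)k\log k$ is known from the enumeration of automata \cite{DKS} and from their VC dimension \cite{IT}. In those problems an automaton may be examined on chosen words, whereas Bob sees one random trajectory with symbols missing. Markov and hidden Markov inputs give good codes for the deletion channel and approach its capacity \cite{DG,LT,TPFV}. There one source serves all messages, and Bob must also know the code drawn from it. Storing a codeword as a cycle in a PFSA takes $n$ states, a factor of order $\log n$ more than \eqref{eq:main} requires. To our knowledge, neither \eqref{eq:main} nor its fixed-$k$ case with $\delta>0$ has appeared before.

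Section~\ref{sec:pfsa} recalls PFSAs, and Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:del} proves two facts about deletion. Section~\ref{sec:alg} describes the tamper test and the decoder. Section~\ref{sec:machines} constructs the machines and shows that they are optimal. The longer proofs are in the Appendix.

\noindent\textit{\underline{Notation}}
We write $[m]=\{1,\dots,m\}$ and $\x^i=x_1\dots x_i$. Channel inputs are called $\y$ and outputs $\x$. The symbol $\log$ has base two, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Asymptotic notation refers to $n\to\infty$ and is uniform over the stated range of $k$. Implied constants may depend on parameters that have been fixed.

\section{Probabilistic finite state automata}\label{sec:pfsa}
Fix the alphabet $\X=\{0,\dots,K-1\}$, where $K\ge2$.

\begin{definition}[PFSA]
A PFSA $g$ has a finite state set $\mathcal S$, a transition function $\mathsf T:\mathcal S\times\X\to\mathcal S$, and a distribution $\mathsf P(s,\cdot)$ on $\X$ for each state $s$. In state $s$ it emits $x$ with probability $\mathsf P(s,x)$ and moves to $\mathsf T(s,x)$. We let $\G_k$ be the set of PFSAs with at most $k$ states that are strongly connected by edges of positive probability.
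\end{definition}

A \emph{realization} of $g\in\G_k$ is the word emitted when the initial state has the stationary distribution $\mathbf p$. Let $\Gamma_x$ be the matrix with entry $\mathsf P(s,x)$ in position $(s,\mathsf T(s,x))$ for each $s$, and zeros elsewhere, and let $P=\sum_x\Gamma_x$. Then $\x^n$ has probability $p_g(\x^n)=\mathbf p^T\Gamma_{x_1}\cdots\Gamma_{x_n}\mathbf 1$. The class M2 consists of the two-state binary machines with positive probabilities whose state is the last symbol emitted.

When we describe a machine, edges that are not mentioned have probability zero. Two of our constructions use the following component.

\begin{definition}[Switch]
Let $d$ be a power of $K$. A switch with $d$ exits is a complete $K$-ary tree of depth $\log_Kd$. Its $(d-1)/(K-1)$ internal nodes are states, and its $d$ lowest edges, the exits, lead to other states of the machine.
\end{definition}

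Any positive distribution on the exits is obtained by giving each node the corresponding conditional distribution.

\section{System model and main result}\label{sec:model}
Let $\W(\delta)$ be the deletion channel on $\X$. Throughout we fix $\delta\in[0,1)$, a tampering margin $\eta\in(0,1-\delta)$, and an error probability $\eps\in(0,1)$.

\begin{definition}[Scheme]
An $(n,k)$-scheme with $M$ messages consists of machines $g_1,\dots,g_M\in\G_k$ and a decoder $\psi:\X^*\to[M]\cup\{\bot\}$ such that the following hold for every $m$.
\begin{itemize}
\item[(R)] If a realization of $g_m$ of length $n$ is sent over $\W(\delta)$, then $\psi$ returns $m$ with probability at least $1-\eps$.
\item[(T)] If a realization of $g_m$ of any length is sent over $\W(\delta')$ with $\delta'\ge\delta+\eta$, then $\psi$ returns $\bot$ with probability at least $1-\eps$.
\end{itemize}
The largest such $M$ is denoted by $M^*(n,k)$.
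\end{definition}

\begin{remark}
These conditions imply conditions (2) and (3) of \cite{AHC}, up to a constant factor in $\eps$. Allowing any length in (T) makes the requirement stronger, because Bob cannot expose Eve merely by counting the symbols he receives. We exclude $k=1$ because deletion does not change the law of a one-state source.
\end{remark}

Let $C_B$ be the maximal mutual information between an input of length $B$ and the output of $\W(\delta)$. Dobrushin's theorem \cite{Dob} states that $C=C(\delta)=\lim_BC_B/B$ exists, and that there are codes of length $B$ with $2^{(C-o(1))B}$ words and maximal error probability $o(1)$ as $B\to\infty$. Moreover $C\ge(1-\delta)/9>0$ \cite{MD}.

\begin{theorem}\label{thm:main}
Formula \eqref{eq:main} holds uniformly over $k\ge2$. For fixed $k\ge 2$ we have, more precisely, $M^*(n,k)=\Theta(n^{(K-1)k/2})$. The upper bounds hold even if (T) is dropped. The lower bounds are attained by the likelihood decoder \eqref{eq:decoder}, which misses tampering with probability at most $1/n$ for every channel input.
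\end{theorem}

The proof is completed in Section~\ref{sec:opt}. The following special case is immediate.

\begin{corollary}
For $c>0$ and $k=\lfloor cn/\log n\rfloor$, the optimal rate $\frac1n\log M^*(n,k)$ tends to $\min\{C(\delta),(K-1)c\}$.
\end{corollary}

\section{PFSA through deletion channel}\label{sec:del}
\subsection{The output law determines the input law}
Send an infinite realization of $g$ over $\W(\delta)$. By \cite[Theorems 1 and 2]{AHC}, the output is the stationary process $g(\delta)$ given by
\begin{equation}\label{eq:gdelta}
p_{g(\delta)}(\x^n)=\mathbf p^T(Q\Gamma_{x_1})\cdots(Q\Gamma_{x_n})\mathbf 1,\qquad Q=(1-\delta)(I-\delta P)^{-1}.
\end{equation}
Its hidden state has transition matrix $QP$. Recovery of a chain from observations with unknown gaps is studied in \cite{BDER,PKM}. We need only the following elementary fact.

\begin{proposition}\label{prop:inj}
If $p_{g(\delta)}=p_{g'(\delta)}$ on $\X^*$, then $p_g=p_{g'}$ on $\X^*$.
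\end{proposition}
\begin{proof}
Let $Q,Q'$ be the matrices in \eqref{eq:gdelta} for the two machines. The Cayley--Hamilton theorem for $Q\oplus Q'$ gives a polynomial $f$ with $f(Q)=Q^{-1}$ and $f(Q')=Q'^{-1}$. We have $Q=(1-\delta)I+\delta\sum_aQ\Gamma_a$. Hence $\Gamma_x=f(Q)\,Q\Gamma_x$ is a noncommutative polynomial in the matrices $Q\Gamma_a$, and the same polynomial works for $g'$. Expanding $\mathbf p^T\Gamma_{x_1}\cdots\Gamma_{x_n}\mathbf 1$ expresses $p_g(\x)$ and $p_{g'}(\x)$ as the same linear combination of output word probabilities.
\end{proof}

\subsection{Alternating outputs}
Call a word \emph{alternating} if it is a prefix of $0101\cdots$ or of $1010\cdots$. When an infinite alternating word is sent over $\W(\delta)$, two consecutive survivors differ exactly when their distance is odd. These events are independent and have probability $1/(1+\delta)$. So $w$ consecutive output symbols alternate with probability $(1+\delta)^{1-w}$. No input does much better.

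\begin{proposition}\label{prop:alt}
Let $w\ge2$ and $\delta'\in[0,1]$. For every $\y\in\X^*$, the output of $\W(\delta')$ begins with an alternating word of length $w$ with probability at most $4w(1+\delta')^{1-w}$.
\end{proposition}
\begin{proof}
Put $\theta=1-1/w$ and $\lambda=\theta(1+\delta')$. For $a\in\{0,1\}$ let
\[
f_a(\y)=\sum_{i\ge1}\lambda^i\Pr(\text{the output begins with the alternating word of length $i$ that starts with $a$}),
\]
and let $\mathbf f=(f_0,f_1)^T$. Conditioning on whether the first symbol survives gives
\[
\mathbf f(0\y)=\big(\theta G+(1-\theta)\delta'I\big)\mathbf f(\y)+(1-\delta')\lambda\begin{pmatrix}1\\0\end{pmatrix},
\qquad G=\begin{pmatrix}\delta'&1-\delta'^2\\0&\delta'\end{pmatrix}.
\]
The same holds for $1\y$ with the coordinates exchanged, and $\mathbf f(x\y)=\delta'\mathbf f(\y)$ for $x\notin\{0,1\}$. The matrix $G^TG$ has trace $1+\delta'^4$ and determinant $\delta'^4$, so $\|G\|=1$. Thus for every symbol $x$,
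\[
\|\mathbf f(x\y)\|\le\Big(1-\frac{1-\delta'}{w}\Big)\|\mathbf f(\y)\|+(1-\delta')\lambda .
\]
Since $\mathbf f$ vanishes on the empty word, induction gives $\|\mathbf f(\y)\|\le w\lambda$. The probability in question is at most
\[
\lambda^{-w}(f_0+f_1)\le\sqrt2\,w\lambda^{1-w}\le\sqrt2\,e\,w(1+\delta')^{1-w}.\qedhere
\]
\end{proof}

\section{Tamper detecting and decoding}\label{sec:alg}
\subsection{Tamper detecting}
Fix $w\geq 2$ so large that $\alpha=(1+\delta)^{1-w}$ satisfies $4w(1+\delta+\eta)^{1-w}\le\alpha/2$, and set
\[
J=\lceil16\alpha^{-2}\ln n\rceil,\qquad n_0=\lceil2wJ/(1-\delta)\rceil=O(\log n).
\]
A \emph{pilot} is an alternating substring of length $n_0$. An output \emph{passes} if its length is at most $n$ and it contains $J$ adjacent blocks of length $w$, at least $3\alpha J/4$ of which are alternating. This test does not depend on the machines.

\begin{theorem}\label{thm:tamper}
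For every input and every $\delta'\ge\delta+\eta$, the output of $\W(\delta')$ passes with probability at most $1/n$. Uniformly over inputs of length $n$ that contain a pilot, the output of $\W(\delta)$ passes with probability $1-o(1)$.
\end{theorem}
\begin{proof}
For the first claim, fix the output position at which the $J$ blocks start. Condition on the deletion pattern up to the last survivor before a given block. The rest of the output comes from a fixed suffix of the input. By Proposition~\ref{prop:alt}, the block exists and alternates with conditional probability at most $\alpha/2$. The Azuma--Hoeffding inequality bounds the probability of $3\alpha J/4$ successes by $e^{-J\alpha^2/8}\le n^{-2}$. There are at most $n$ starting positions.

For the second claim, at least $wJ$ symbols of the pilot survive with probability $1-o(1)$. On this event the first $wJ$ of them can be coupled with the output of an infinite alternating word. Disjoint blocks of that output alternate independently with probability $\alpha$, and the law of large numbers applies.
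\end{proof}

\subsection{Decoding}
Let $N=\lfloor(1-\delta)n-n^{2/3}\rfloor$. Under $\W(\delta)$, with probability $1-o(1)$, the $N$th survivor has input position between $n-o(n)$ and $n$. Following \cite{AHC}, put $L(g,\x^N)=-\frac1N\log p_g(\x^N)$. Bob uses
\begin{equation}\label{eq:decoder}
\psi(\x)=\begin{cases}\arg\min_mL(g_m(\delta),\x^N)&\text{if $\x$ passes and has at least $N$ symbols,}\\ \bot&\text{otherwise,}\end{cases}
\end{equation}
with ties resolved in favor of the smallest index.

\begin{definition}[Separated family]
Machines $g_1,\dots,g_M\in\G_k$ are separated if
\begin{itemize}
\item[(S1)] some rule recovers a uniformly chosen $m$ from $N$ symbols of $g_m(\delta)$ with error probability at most $\eps/4$, and
\item[(S2)] for every $m$, a realization of $g_m$ of length $n$ contains a pilot with probability at least $1-\eps/4$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:dec}
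For large $n$, every separated family of size $M$ has a subfamily of size at least $M/2$ that forms an $(n,k)$-scheme with the decoder \eqref{eq:decoder}.
\end{proposition}
\begin{proof}
The likelihood rule minimizes the average error in (S1). Under this rule at least half of the messages therefore have error at most $\eps/2$. Discarding the other messages can only enlarge the decision regions of those kept. Now view Alice's word as a prefix of an infinite realization. By (S2) and Theorem~\ref{thm:tamper}, the error in (R) is at most $\eps/2+\eps/4+o(1)$. Theorem~\ref{thm:tamper} also gives (T).
\end{proof}

\section{Machines with optimal separation}\label{sec:machines}
A machine has $(K-1)k$ free probabilities, each of which can carry about $\frac12\log(n/k)$ bits. Its transition function can carry about $(K-1)k\log k$ bits. These add up to the second term of \eqref{eq:main}. We show in three ranges of $k$ that almost all of this information can be sent through the channel.

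\subsection{A fixed number of states}
\begin{theorem}\label{thm:fixed}
For fixed $k\ge2$, the set $\G_k$ contains a separated family of size $\Omega(n^{(K-1)k/2})$.
\end{theorem}
\begin{proof}
Take states $0,\dots,k-1$, with $\mathsf T(s,1)=\min\{s+1,k-1\}$ and $\mathsf T(s,x)=0$ for $x\ne1$. Fix $\beta\in(0,1)$ with $(1-\beta)^{n_0}\ge n^{-1/2}$ for large $n$. Let $\Theta$ be the set of positive functions $\mathsf P$ with $\mathsf P(0,1),\mathsf P(1,0)>1-\beta$. It is a nonempty open subset of $\mathbb R^r$, where $r=(K-1)k$. Write $g_\theta$ for the machine with parameter $\theta\in\Theta$. Since $\mathsf P(s,x)=p_g(01^sx)/p_g(01^s)$, Proposition~\ref{prop:inj} shows that the smooth functions $\phi_{\x}(\theta)=p_{g_\theta(\delta)}(\x)$, $\x\in\X^*$, separate the points of $\Theta$.

Choose $\theta_0$ at which the span of the gradients $\nabla\phi_{\x}$ has the largest dimension $r_0$. Choose $r_0$ words whose gradients are independent at $\theta_0$, and let $\Phi$ be the vector of the corresponding functions. Near $\theta_0$ these gradients remain independent, so they span all the others. If $r_0<r$, the level set of $\Phi$ through $\theta_0$ contains a nonconstant smooth curve on which every $\phi_{\x}$ is constant. This is impossible, so $r_0=r$. By the inverse function theorem, there are a closed cube in $\Theta$ around $\theta_0$ and a constant $c>0$ such that $\|\Phi(\theta)-\Phi(\theta')\|\ge c\|\theta-\theta'\|$ on the cube. We may also assume that $\mathsf P(s,0)\ge c$ there for all $s$.

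All entries in column $0$ of $P$, and hence of $QP$, are at least $c$. So the hidden chain of $g_\theta(\delta)$ forgets its initial state at rate $(1-c)^t$. The empirical frequencies of the $r$ chosen words in $\x^N$ therefore have mean $\Phi(\theta)$ and variance $O(1/n)$, uniformly on the cube. Take a grid of spacing $a/\sqrt n$ in the cube, and decode to the grid point whose image under $\Phi$ is nearest to these frequencies. By Chebyshev's inequality the error is $O(a^{-2})$, which gives (S1) for a large constant $a$. The grid has $\Omega(n^{r/2})$ points.

Finally, cut the input into blocks of length $n_0$. Given the past, each block equals $0101\cdots$ with probability at least $c(1-\beta)^{n_0}\ge cn^{-1/2}$. This gives (S2).
\end{proof}

\begin{remark}
For $K=k=2$ these machines lie in M2. Together with Theorem~\ref{thm:conv} below, this shows that the class used in \cite{AHC} supports $\Theta(n)$ messages and no more.
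\end{remark}

\subsection{A growing number of states}
\begin{theorem}\label{thm:mid}
Fix $\gamma\in(0,1/24)$. There is $k_0$ such that, for large $n$ and $k_0\le k\le n^{1-12\gamma}$, the set $\G_k$ contains a separated family whose size $M$ satisfies
\[
\log M\ge(1-14\gamma)\frac{K-1}{2}\,k\log(nk).
\]
\end{theorem}

The machines simulate a slow Markov chain. At each vertex a bounded number of states announce the name of the vertex in a way that survives deletion. A much larger switch then chooses the next vertex. Bob reads off the trajectory, and from it he learns both where the exits lead and how likely they are.

\begin{proof}
See Appendix~\ref{app:mid}.
\end{proof}

\subsection{Reaching capacity}\label{sec:large}
\begin{theorem}\label{thm:large}
Fix $\gamma\in(0,1/24)$. For large $n$ and all $k\ge\sqrt n$ with $(K-1)k\log k\le nC$, the set $\G_k$ contains a separated family whose size $M$ satisfies
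\[
\log M\ge(1-4\gamma)(K-1)k\log k.
\]
\end{theorem}

Announcing full names is now too slow. A random walk that uses nearly all edges uses a typical edge many times, and the repeated announcements waste the channel. Instead the machine announces a short random hash of the vertex, protected by an inner code as in concatenated coding.

Let $B=\lceil\sqrt{\log n}\rceil$. Take a code $\mathbf c_1,\dots,\mathbf c_A\in\X^B$ for $\W(\delta)$ with $\log A=(C-o(1))B$ and maximal error $o(1)$. Let $D$ and $d$ be the least powers of $K$ exceeding $\log^2n$ and $\log^3n$, respectively. A \emph{table} is a tuple $F=(F_1,\dots,F_d)$ of permutations of $[V]$. Given $F$ and a map $\mathsf E:[V]\times[D]\to[A]$, the machine $g_F$ has one module for each $v\in[V]$. A passage through module $v$, called a \emph{round}, has three stages.
\begin{enumerate}
\item A switch picks $\sigma\in[D]$ uniformly.
\item A deterministic path emits $\mathbf c_{\mathsf E(v,\sigma)}$, followed by a pilot if $\sigma=1$.
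\item All $D$ paths enter one switch, which picks $u\in[d]$ uniformly and leads to module $F_u(v)$.
\end{enumerate}
A module has $\frac{D-1}{K-1}+DB+n_0+\frac{d-1}{K-1}=(1+o(1))\frac{d}{K-1}$ states. Let $V$ be the largest number of modules that fit into $k$ states, and put $R=\lfloor(1-\gamma)dV\log V/\log A\rfloor$. Then $V\to\infty$, $R/V\to\infty$, $A=V^{o(1)}$, and
\begin{equation}\label{eq:scales}
dV\log V=(1-o(1))(K-1)k\log k,\qquad RB\le(1-\gamma+o(1))n,\qquad V(dD)^R=A^{o(R)}.
\end{equation}

Let $F$, $v_0$, $\sigma_1,\sigma_2,\dots$ and $u_1,u_2,\dots$ be independent and uniform, and set
\begin{equation}\label{eq:walk}
z_t=\mathsf E(v_{t-1},\sigma_t),\qquad v_t=F_{u_t}(v_{t-1}).
\end{equation}
Let $\pi$ be the law of $\z=z_1\dots z_R$. The key fact is that $\pi$ is nearly as spread out as the uniform law, although the walk keeps returning to edges it has already used.

\begin{proposition}\label{prop:spread}
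The map $\mathsf E$ can be chosen so that $\Pr\big(\pi(\z)>A^{-(1-\gamma)R}\big)\le\eps/5+o(1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

Let $P_F$ be the average of the $d$ permutation matrices of $F$, and let $U$ be the matrix with all entries $1/V$. Call $F$ \emph{expanding} if $\|P_F-U\|\le1/2$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tro} says that a sum of $d$ independent centered $V\times V$ matrices of norm at most one has norm at least $t$ with probability at most $2V\exp(-t^2/(2d+2t/3))$. Hence a uniform table fails to be expanding with probability at most $2Ve^{-d/10}=o(1)$.

For an expanding table $P_F^t\to U$, so $g_F\in\G_k$. All modules have the same shape and each $F_u$ is a permutation. In the stationary distribution of $g_F$ the module is therefore uniform and independent of the position inside it. So the rounds that follow the initial, possibly incomplete, round are described by \eqref{eq:walk}.

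\begin{proof}[Proof of Theorem~\ref{thm:large}]
Fix $\mathsf E$ as in Proposition~\ref{prop:spread}. A round lasts $B+O(\log\log n)$ steps, plus $n_0$ steps with probability $1/D$. By \eqref{eq:scales} and Markov's inequality, with probability $1-o(1)$ the initial round and the next $R$ rounds end before time $(1-\gamma/2)n$, and their output is contained in $\x^N$. One of these rounds contains a pilot with probability $1-o(1)$, since $R/D\to\infty$. This gives (S2) for all expanding tables.

A \emph{parsing} cuts a prefix of $\x^N$ into $2R$ consecutive, possibly empty, pieces of length at most $\log^2n$. Applying the inner decoder to the even-numbered pieces gives a word in $[A]^R$. Call $\z'\in[A]^R$ a \emph{candidate} if it differs in at most $\gamma R$ places from the word of some parsing, and $\pi(\z')\le A^{-(1-\gamma)R}$. The number of candidates is at most
\[
(1+\log^2n)^{2R}\,2^RA^{\gamma R}=A^{(\gamma+o(1))R}.
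\]
When the output of the $R$ rounds lies in $\x^N$, one parsing has the outputs of their $R$ codewords as its even pieces. The expected number of wrongly decoded codewords is $o(R)$. By Proposition~\ref{prop:spread}, with probability at least $1-\eps/5-o(1)$ a uniform table is expanding and the true word $\z$ is a candidate.

Say that a table \emph{can print} $\z'$ if some choice of $v_0$, $(\sigma_t)$ and $(u_t)$ in \eqref{eq:walk} produces $\z'$. Each choice has probability $V^{-1}(dD)^{-R}$. So for a uniform table $F'$ and every fixed $\z'$,
\[
\Pr(F'\text{ can print }\z')\le V(dD)^R\pi(\z').
\]

Draw $M'=\lceil A^{(1-3\gamma)R}\rceil$ independent uniform tables, one for each message. Decode to any message whose table can print a candidate. The tables of the wrong messages are independent of $\x^N$. The probability that one of them can print a candidate is thus at most
\[
M'\cdot A^{(\gamma+o(1))R}\cdot V(dD)^RA^{-(1-\gamma)R}=A^{-(\gamma-o(1))R}=o(1).
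\]
Assign error one to each message whose table is not expanding. The expected average error is at most $\eps/5+o(1)$, so some choice of tables has average error at most $\eps/4$. Remove its nonexpanding tables. This does not increase the average error, and it leaves $M\ge3M'/4$ machines satisfying (S1). By \eqref{eq:scales}, $\log M\ge(1-3\gamma)(1-\gamma-o(1))(K-1)k\log k$.
\end{proof}

\subsection{Optimality}\label{sec:opt}
\begin{theorem}\label{thm:conv}
Suppose that $g_1,\dots,g_M\in\G_k$ and some decoder satisfy (R). Then
\[
\log M\le\frac{K-1}{2}\,k\log\big(k(n+k)\big)+O(k)\qquad\text{and}\qquad\log M\le nC+o(n).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu(n,k)$ be the minimum in \eqref{eq:main}. For large $n$ it equals $nC$ whenever $k>n$. So Theorem~\ref{thm:conv} gives all the upper bounds, without using (T).

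For the lower bounds, Proposition~\ref{prop:dec} turns a separated family into a scheme with decoder \eqref{eq:decoder} at a cost of one bit. Theorem~\ref{thm:tamper} gives the bound $1/n$, and Theorem~\ref{thm:fixed} gives the claim for fixed $k$. Now fix $\gamma\in(0,1/24)$, and let $k_1$ be the largest integer with $(K-1)k_1\log k_1\le nC$. We claim that $\log M^*(n,k)\ge(1-17\gamma)\mu(n,k)$ for large $n$ and all $k\geq2$.
\begin{itemize}
\item For $k<k_0$, use Theorem~\ref{thm:fixed}.
\item For $k_0\le k\le n^{1-12\gamma}$, use Theorem~\ref{thm:mid}.
\item For $n^{1-12\gamma}<k\le k_1$, use Theorem~\ref{thm:large} and $\log k\ge(1-12\gamma)\frac12\log(nk)$.
\item For $k>k_1$, use $\G_{k_1}\subseteq\G_k$, Theorem~\ref{thm:large}, and $(K-1)k_1\log k_1=(1-o(1))nC$.
\end{itemize}
Since $\gamma$ is arbitrarily small, \eqref{eq:main} follows.
\end{proof}

\section{Conclusion and future work}
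We have found the first-order trade-off between the number of states and the message length in the model of \cite{AHC}. Tamper detection costs nothing to first order. Semi-universality also costs nothing once the machines have $nC/((K-1)\log n)$ states. Two questions remain.
\begin{itemize}
\item The machines of Theorem~\ref{thm:large} are random and their decoder is exhaustive. It would be useful to reach the same number of states with explicit machines and efficient decoding.
\item As in \cite{AHC}, we give no guarantee when $\delta<\delta'<\delta+\eta$. We do not know how many messages are possible if Bob must avoid wrong decisions in that range too.
\end{itemize}

\appendices
\section{Proof for Theorem~\ref{thm:mid}}\label{app:mid}
Put $h=\lceil n^\gamma\rceil$ and $r=\lceil3/\gamma\rceil$. Fix a power $d$ of $K$ with $2r^2\le\gamma d/(K-1)$, and let
\[
V=\Big\lfloor\frac{(K-1)k}{(1+\gamma)d}\Big\rfloor,\qquad\ell=\lceil\log V\rceil,\qquad\Delta=h^4\sqrt{V/n}.
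\]
Choose $k_0$ so that $V\ge d$ for $k\ge k_0$. Since $d\ge2/\gamma$, we then have $(d-2)V\ge(1-3\gamma)(K-1)k$.

\emph{The chains.} A message is a stochastic matrix $\Pi$ on $\mathbb Z/V\mathbb Z$ of the following form. Outside columns $2v$ and $2v+1$, row $v$ has exactly $d-2$ nonzero entries. Each of them is a multiple of $\Delta$ and is at most $1/(d\ell)$. Columns $2v$ and $2v+1$ share the remaining mass equally.

Since $\sqrt{n/V}\ge n^{6\gamma}$, each free nonzero entry has at least $h^{-5}\sqrt{n/V}$ possible values for large $n$. Each row has $\binom{V-2}{d-2}\ge(V/d)^{d-2}$ possible supports. Thus
\[
\log M\ge(d-2)V\log\frac{\sqrt{nV}}{dh^5}\ge(1-3\gamma)(K-1)k\Big(\frac12\log(nk)-5\gamma\log n-O(1)\Big),
\]
which is at least the claimed bound for large $n$. Any vertex can be reached from any other in exactly $\ell$ steps of the form $v\mapsto2v$ or $v\mapsto2v+1$. Hence
\begin{equation}\label{eq:doeblin}
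\Pi^\ell(v,v')\ge(1-1/\ell)^\ell2^{-\ell}\ge\frac1{8V}\qquad\text{for all }v,v'.
\end{equation}

\emph{The machines.} A \emph{loop} of level $i\in\{0,\dots,h\}$ has two states $a,a'$. State $a$ emits $1$ with probability $i/h$ and $0$ otherwise, and in both cases moves to $a'$. With probability $1-h^{-5}$, state $a'$ emits $0$ and returns to $a$. Otherwise it emits $1$ and leaves the loop. A \emph{tone} of level $i$ is a series of $r$ loops of level $i$. A \emph{name} is a series of $r$ tones in which the first has level $h$, the others have level less than $h$, and adjacent levels differ.

There are at least $(h-1)^{r-1}\ge n\geq V$ names. Give the vertices distinct names, the same for all messages. In the machine for $\Pi$, the name of $v$ is followed by a switch with $d$ exits, which leads to the name of $v'$ with probability $\Pi(v,v')$. The machine has at most $V(2r^2+d/(K-1))\le k$ states, and it is strongly connected by \eqref{eq:doeblin}.

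\emph{Reading the trajectory.} Send an infinite realization $\y$ over $\W(\delta)$. Let $\chi_t$ indicate that $y_t$ survives, and put $b=\lceil2h^3/(1-\delta)\rceil$. The following events hold with probability $1-o(1)$, uniformly in $\Pi$ and in the initial state.
\begin{enumerate}
\item Every tone that meets $[n]$ lasts at most $h^6$ steps. Except for a tone already in progress at the start, it lasts at least $h^4$ steps.
\item Every interval of length $b$ in $[n]$ has at least $h^3$ survivors, and the $N$th survivor lies in $[3n/4,n]$.
\item Every interval $\mathcal I\subseteq[n]$ of length at most $b$ inside a tone of level $i$ satisfies
\[
\Big|\sum_{t\in\mathcal I}\chi_t\Big(y_t-\frac i{2h}\Big)\Big|\le h^{3/2}\log n.
\]
\end{enumerate}
For the first event, a loop is shorter than $h^4$ with probability at most $1/h$, so a tone is with probability at most $h^{-r}\le n^{-3}$. A loop is longer than $h^6/r$ with probability $e^{-\Omega(h)}$. At most $n$ tones meet $[n]$. The second event follows from Hoeffding's inequality. For the third, condition on the state sequence, which is independent of the symbols emitted in the states $a$. The summands are then independent and bounded by one in absolute value. Their means cancel over each pair $a,a'$ that does not end a loop, so the total mean is at most $r+2$ in absolute value. Hoeffding's inequality gives failure probability $e^{-\Omega(\log^2n)}$ for each of at most $n^2$ intervals.

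Bob cuts $\x^N$ into frames of $h^3$ symbols and drops the remainder. He labels each frame by the integer nearest to $2h$ times its fraction of ones. On the three events, a frame that comes entirely from a tone of level $i$ gets label $i$, because $2h^{-1/2}\log n<1/2$. Each tone other than the first and last supplies at least three such frames. Frames that do not come from a single tone occur at most two in a row, since a switch has bounded depth. Adjacent tones have different levels.

Therefore the maximal runs of at least three equal labels list the levels of the tones in order, except that the first and last tones may be missing. Bob cuts this list before each level $h$ and drops incomplete names. He obtains, without error, a trajectory of $\Pi$ with at least $n/(2rh^6)$ steps. It starts at the initial vertex or at its successor. Also, a tone of level $h$ that lasts $h^4$ steps has an alternating substring of length $h^4/r-1\ge n_0$. This gives (S2).

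\emph{Recovering the message.} Put $\nu=n/(Vh^7)$, so that $\nu\ge h$ for large $n$. By \eqref{eq:doeblin}, each block of $\ell$ steps of the chain ends at a given vertex with conditional probability at least $1/(8V)$. We have $n/(rh^6\ell V)\gg\nu$. By the Chernoff bound, with probability $1-Ve^{-\Omega(\nu)}=1-o(1)$, Bob's trajectory leaves every vertex at least $\nu$ times.

In the infinite chain, the successive departures from $v$ are independent with law $\Pi(v,\cdot)$. Apply Hoeffding's inequality, with a union bound over the pairs $(v,v')$, the sample sizes between $\nu$ and $n$, and the two possible starting points. With probability $1-o(1)$, all of Bob's empirical transition frequencies are within $\nu^{-1/2}\log n$ of the entries of $\Pi$. This is less than $\Delta/2$, because $\Delta=\sqrt{h/\nu}$. Rounding the frequencies outside columns $2v,2v+1$ to multiples of $\Delta$ recovers $\Pi$, which proves (S1).\hfill$\square$

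\section{Proof for Proposition~\ref{prop:spread}}\label{app:spread}
We show that if the hashes were often predictable, then the table would have a description much shorter than $dV\log V$ bits. The argument borrows from hardness amplification along expander walks \cite{GILVZ}, from the compression method for random permutations \cite{GT}, and from the list-decoding view of samplers \cite{Vad}. No result of those works is needed. Fix the constants
\[
\tau=\gamma\eps/20,\qquad j=\lceil80/(\gamma\tau)\rceil.
\]

We begin with a variance bound. Fix an expanding table. Call the pairs in $[V]\times[d]$ \emph{edges}, and let $e_i=(v_{i-1},u_i)$ be the $i$th edge of the walk \eqref{eq:walk}. Since the $F_u$ are permutations, $e_i$ is uniform and independent of $(u_l)_{l\ne i}$. For any set $\mathcal B$ of edges of density $\beta$, and any $t$,
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_{i=1}^t1_{\{e_i\in\mathcal B\}}\Big)\le5t\beta .
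\end{equation}
Indeed, let $f(v)=\Pr(e_i\in\mathcal B\mid v_i=v)$ and $f'(v)=\Pr(e_{i+1}\in\mathcal B\mid v_i=v)$. Both take values in $[0,1]$ and have mean $\beta$. The covariance at lag $l\ge1$ equals $V^{-1}f^T(P_F^{l-1}-U)f'$, which is at most $2^{1-l}\beta$. Summing gives \eqref{eq:var}.

\begin{proposition}\label{prop:count}
Let $n$ be large, and let $\Lambda_v\subseteq[V]$, $v\in[V]$, be any sets of size at most $A^{j+1}$. Then at most $V^{\gamma dV/2}$ expanding tables satisfy
\begin{equation}\label{eq:success}
\frac1V\sum_vP_F^j(v,\Lambda_v)\ge\tau .
\end{equation}
\end{proposition}
\begin{proof}
Fix such a table. Say that the walk \emph{succeeds} if $v_j\in\Lambda_{v_0}$. This has probability at least $\tau$. Call an edge $e$ \emph{bad} if $\Pr(\text{success}\mid e_i=e)<\tau/(2j)$ for every $i\in[j]$, and let $\beta$ be the density of bad edges. The probability that the walk succeeds and one of $e_1,\dots,e_j$ is bad is at most $\tau/2$. So with probability at least $\tau/2$ none of them is bad. If $\beta>0$, then \eqref{eq:var} and Chebyshev's inequality give $\tau/2\le5/(j\beta)$. Hence $\beta\le\gamma/8$.

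For $\mathbf w\in[d]^j$ and $i\in[j]$, put $F_{<}=F_{w_{i-1}}\circ\dots\circ F_{w_1}$ and $F_{>}=F_{w_j}\circ\dots\circ F_{w_{i+1}}$. Say that $(\mathbf w,i)$ \emph{catches} the edge $(v,u)$ if
\begin{equation}\label{eq:catch}
F_u(v)\in F_{>}^{-1}\big(\Lambda_{F_{<}^{-1}(v)}\big).
\end{equation}
For uniform $\mathbf w$, this has probability $\Pr(\text{success}\mid e_i=(v,u))$. Choose a constant $s$ with $(1-\tau/(2j))^s\le\gamma/8$, and draw $s$ independent uniform words. An edge that is not bad escapes all $sj$ pairs $(\mathbf w,i)$ with probability at most $\gamma/8$. So some choice of the $s$ words leaves at most $\gamma dV/4$ edges uncaught.

The table is now determined by the following data.
\begin{itemize}
\item The $s$ words, and the permutation $F_u$ for each letter $u$ that occurs in them. These determine all the sets on the right of \eqref{eq:catch}.
\item For each edge $(v,u)$, either the mark ``uncaught'', or a pair that catches it together with the rank of $F_u(v)$ in the corresponding set.
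\item The values $F_u(v)$ on the uncaught edges.
\end{itemize}
The number of possible data is at most
\[
d^{sj}\,V^{sjV}\,(1+sjA^{j+1})^{dV}\,V^{\gamma dV/4}=V^{(\gamma/4+o(1))dV},
\]
because $s$ and $j$ are constant, $d\to\infty$, and $A=V^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
\emph{The hash.} For $\mathcal L\subseteq[A]$, let $\V(\mathcal L)$ be the set of vertices $v$ such that $\mathsf E(v,\sigma)\in\mathcal L$ for more than $\tau D$ values of $\sigma$. We choose $\mathsf E$ so that
\begin{equation}\label{eq:sampler}
|\V(\mathcal L)|<A\qquad\text{whenever }|\mathcal L|\le A^{1-\gamma/2}.
\end{equation}
To see that this is possible, take $\mathsf E$ uniformly at random. For large $n$ we have $A^{-\gamma/2}\le\tau/2$. By Hoeffding's inequality the vertices then lie in $\V(\mathcal L)$ independently, each with probability at most $e^{-\tau^2D/2}$. So \eqref{eq:sampler} fails with probability at most $2^AV^Ae^{-A\tau^2D/2}$. This is less than one because $D\ge\log^2n$ and $V\le n$.

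\emph{From likely words to predictable vertices.} For a prefix $\z^t$ with $t<R$, let $\mathcal L(\z^t)$ be the set of letters $a$ with $\pi(a\mid\z^t)\ge A^{-(1-\gamma/2)}$. Take it to be empty if the prefix has probability zero. It has at most $A^{1-\gamma/2}$ elements. Write $\V(\z^t)$ for $\V(\mathcal L(\z^t))$.

If $z_{t+1}\in\mathcal L(\z^t)$ for fewer than $\gamma R/2$ values of $t$, then $\pi(\z)\le A^{-(1-\gamma/2)^2R}\le A^{-(1-\gamma)R}$. Also, $\sigma_{t+1}$ is independent of $(v_t,\z^t)$, so $\Pr(z_{t+1}\in\mathcal L(\z^t))\le\tau+\Pr(v_t\in\V(\z^t))$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\big(\pi(\z)>A^{-(1-\gamma)R}\big)\le\frac2\gamma(\tau+\rho),\qquad\text{where }\rho=\frac1R\sum_{t=0}^{R-1}\Pr\big(v_t\in\V(\z^t)\big).
\end{equation}
Since $4\tau/\gamma=\eps/5$, it remains to show that $\rho\le\tau+o(1)$.

\emph{Looking $j$ steps ahead.} For $t<R-j$, let $\V^+(\z^t)$ be the union of the sets $\V(\z^t\z')$ over $\z'\in[A]^j$. By \eqref{eq:sampler} it has at most $A^{j+1}$ elements. Define the random quantities
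\[
\xi(v)=\max_{0\le t<R-j}P_F^j\big(v,\V^+(\z^t)\big)\in[0,1],\qquad\bar\xi=\frac1V\sum_v\xi(v).
\]
The letters $u_{t+1},\dots,u_{t+j}$ are independent of $(F,v_t,\z^t)$, so
\[
\Pr\big(v_{t+j}\in\V(\z^{t+j})\big)\le\Pr\big(v_{t+j}\in\V^+(\z^t)\big)=\mathbb E\,P_F^j\big(v_t,\V^+(\z^t)\big)\le\mathbb E\,\xi(v_t).
\]
Let $\hat p(v)$ be the fraction of $v_0,\dots,v_{R-1}$ equal to $v$. Summing over $t$ gives
\[
\rho\le\frac jR+\mathbb E\sum_v\hat p(v)\xi(v)\le\frac jR+\mathbb E\,\bar\xi+\mathbb E\sum_v\Big|\hat p(v)-\frac1V\Big|.
\]
Apply \eqref{eq:var} to the edges leaving $v$. Given an expanding table, it bounds the last expectation by $\sqrt{5V/R}=o(1)$. Since $F$ is expanding with probability $1-o(1)$,
\[
\rho\le\tau+\Pr(F\text{ is expanding and }\bar\xi\ge\tau)+o(1).
\]

\emph{Counting.} If $\bar\xi\ge\tau$, then $F$ satisfies \eqref{eq:success} with $\Lambda_v=\V^+(\z^{t(v)})$, where $t(v)$ attains the maximum in $\xi(v)$. The map $\V^+$ depends only on $\mathsf E$ and $\pi$, and not on $F$. So at most $A^RR^V$ systems $(\Lambda_v)$ can arise. By Proposition~\ref{prop:count},
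\[
\Pr(F\text{ is expanding and }\bar\xi\ge\tau)\le\frac{A^RR^VV^{\gamma dV/2}}{(V!)^d}\le V^{-(\gamma/2-o(1))dV}=o(1).
\]
Here we used $A^R\le V^{(1-\gamma)dV}$, $R\le n=V^{O(1)}$, $d\to\infty$, and $V!\ge(V/e)^V$. Thus $\rho\le\tau+o(1)$, and \eqref{eq:markov} completes the proof.
\end{proof}

\section{Proof for Theorem~\ref{thm:conv}}\label{app:conv}
Both bounds use standard arguments. For each input $\y$, the probabilities $\Pr(\psi=m\mid\y)$ sum to at most one over $m$. So (R) gives
\begin{equation}\label{eq:shtarkov}
(1-\eps)M\le\sum_m\sum_{\y\in\X^n}p_{g_m}(\y)\Pr(\psi=m\mid\y)\le\sum_{\y\in\X^n}\max_{m,s}p_{g_m}(\y\mid s),
\end{equation}
where $s$ is the initial state.

Consider pairs $(\mathsf T,s)$ on $i$ states in which every state is reachable from $s$. Relabelings of the other $i-1$ states act freely on these pairs. Hence there are at most $i^{Ki}/(i-1)!\le ie^ii^{(K-1)i}$ of them up to isomorphism, as in \cite{DKS}. Summing over $i\le k$ gives at most $k^2e^kk^{(K-1)k}$ classes.

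The Krichevsky--Trofimov estimator \cite{KT} is a sequential probability assignment $q$ with
\[
\prod_{i=1}^t\theta(a_i)\le c_K(t+1)^{(K-1)/2}q(a_1\dots a_t)
\]
for all $t\ge0$, all words $a_1\dots a_t$, and all distributions $\theta$ on $\X$, where $c_K\ge1$ is a constant. Running a separate copy at each state of $(\mathsf T,s)$ defines a distribution $q_{\mathsf T,s}$ on $\X^n$. The numbers of symbols emitted by the states sum to $n$. By the arithmetic--geometric mean inequality, every $g\in\G_k$ with transition function $\mathsf T$ satisfies
\[
p_g(\y\mid s)\le c_K^k(1+n/k)^{(K-1)k/2}q_{\mathsf T,s}(\y).
\]
The right side of \eqref{eq:shtarkov} is therefore at most $k^2(ec_K)^kk^{(K-1)k}(1+n/k)^{(K-1)k/2}$. This proves the first bound.

The second bound is the strong converse for the deletion channel, which goes back to Kozlov (see \cite{CDR} for the binary case). We recall a proof. For each message, fix a realization whose success probability is at least $1-\eps$. Fix $B$, split the input into blocks of length $B$, and reveal the block boundaries to Bob. The output of the final incomplete block has at most $K^B$ possible values, and Bob may guess it. This gives a code for $\lfloor n/B\rfloor$ uses of a memoryless channel of capacity $C_B$, with success probability at least $(1-\eps)K^{-B}$. By Wolfowitz's theorem \cite{Wol}, codes for a discrete memoryless channel whose success probability is bounded away from zero have asymptotic rate at most its capacity. Thus $\log M\le nC_B/B+o(n)$, and we let $B\to\infty$.\hfill$\square$

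\end{document}
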